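\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\def\diag{\mathrm{diag}}
\def\tr{\mathrm{tr}}
\def\R{{\bf R}}
\def\I{{\bf I}}
\def\D{{\bf D}}
\def\bms{{\boldsymbol\Sigma}}
\def\cd{\mathop{\rightarrow}\limits^{d}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\done}{\hfill$\Box$}

\begin{document}
\title{\bf A Sign-Flip Proof for the Spatial-Sign based High-Dimensional Location Test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Feng and Sun (2015) that their scalar-invariant spatial-sign statistic is asymptotically normal under the null hypothesis. One inequality for random signs reduces the statistic to the squared length of a Gaussian vector, so no martingale argument is needed. Everything used about the scale estimator, including its existence, is proved here. The radial distribution is arbitrary. Feng and Sun take the dimension $p$ to grow faster than the sample size $n$; we use $n=O(p)$.
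\end{abstract}

\section{Introduction}
Let $X_1,\ldots,X_n$ be independent observations from a $p$-variate elliptical distribution with center $\theta$. The hypotheses of interest are
\begin{align*}
H_0:\theta=0 \quad\text{versus}\quad H_1:\theta\neq 0.
\end{align*}
For large $p$, Bai and Saranadasa (1996) and Chen and Qin (2010) dropped the inverse covariance matrix from Hotelling's statistic, and Park and Ayyala (2013) kept a leave-two-out estimate of the variances. Wang, Peng and Li (2015) obtained robustness to heavy tails by using spatial signs. Feng and Sun (2015) combined spatial signs with leave-two-out scales. Their main result, Theorem 1, is that the resulting statistic $R_n$ is asymptotically normal under $H_0$.

Their proof expands each spatial sign about the true scales, bounds the remainders with a consistency lemma of Feng, Zou and Wang (2016), and verifies the conditions of the martingale central limit theorem. Liu, Feng, Zhao and Wang (2024) adapted this argument to a model with inverse moment conditions on the radius, and remarked that the existence of the scale estimator was unproved. See also Feng (2026, Section 2.6.3). Zhao and Feng (2026) reduced the statistic of Wang, Peng and Li, which has no estimated scales, to a Gaussian quadratic form by Lindeberg's method. Feng and Wang (2026) treated a two-sample statistic with a different scale estimator.

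Our proof rests on two observations. First, each observation is a positive multiple of a Gaussian vector, and the sum of the inner products of these vectors is, up to a negligible term, a weighted sum of independent centered $\chi^2_1$ variables. Second, the $(i,j)$ term of $R_n$ differs from the corresponding inner product by a quantity that is odd in $X_i$ and in $X_j$. Parseval's identity then bounds the total error at once, provided that the estimated scales respond almost additively when two other observations change sign.

The tools are classical. The Gaussian representation of elliptical directions is as in Tyler (1987), and the reduction of the Gaussian sum also appears in Zhao and Feng (2026, Theorem 2.2). Lemma 1 is an inequality in the manner of Efron and Stein (1981), related to the variance formula for discrete Skorokhod integrals (Privault 2008). Second differences play a similar part in the theory of cross-validation (Lei 2025). The notation $\prec$ is adapted from Erd\H{o}s, Knowles and Yau (2013). Section 2 states the theorem, and the appendix contains the proofs.

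\section{Robust High-Dimensional Test}
\subsection{The test statistic}
The observations have density $\det(\bms)^{-1/2}\phi\{(x-\theta)^T\bms^{-1}(x-\theta)\}$ with $\bms$ positive definite. Both $\phi$ and $\bms$ may change with $n$. Let $\R$ be the correlation matrix of $\bms$. Put $U(x)=x/(x^Tx)^{1/2}$ and $U(0)=0$. For a sample of size $m$, the diagonal version of the equations of Hettmansperger and Randles (2002) asks for a vector $\theta$ and a positive diagonal matrix $\D$ such that
\begin{align}\label{hr}
\sum_k U_k=0,\qquad \frac pm\,\diag\Big\{\sum_k U_kU_k^T\Big\}=\I_p,\qquad\text{where } U_k=U\{\D^{-1/2}(X_k-\theta)\}.
\end{align}
Let $\hat\D_{ij}$ be a positive diagonal matrix, measurable in $\{X_k\}_{k\ne i,j}$, that comes from a solution of (\ref{hr}) for this subsample whenever there is one. Any such choice is allowed. The statistic of Feng and Sun is
\begin{align*}
R_n=\frac{2}{n(n-1)}\sum_{i<j}H_{ij},\qquad H_{ij}=U(\hat\D_{ij}^{-1/2}X_i)^TU(\hat\D_{ij}^{-1/2}X_j).
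\end{align*}

\subsection{Asymptotic results}
The conditions of Feng and Sun are
\begin{itemize}
\item[(C1)] $\tr(\R^4)=o(\tr^2(\R^2))$;
\item[(C2)] $n^{-2}p^2/\tr(\R^2)=O(1)$ and $\log p=o(n)$;
\item[(C3)] $\tr(\R^2)-p=o(n^{-1}p^2)$.
\end{itemize}
Directly after listing them, they state that the dimension has to diverge faster than the sample size. We keep this requirement in the weaker form $n=O(p)$. It follows from (C3) whenever $\liminf\tr(\R^2)/p>1$. Read without that statement, (C1)--(C3) also admit $p/n\to0$ when $\tr\{(\R-\I_p)^2\}=o(p^2/n)$. Our proof does not cover that case.

\begin{thm}
Let $n\to\infty$ with $n=O(p)$, and suppose that $H_0$ and (C1)--(C3) hold. Then, with probability tending to one, (\ref{hr}) has a solution for every leave-two-out sample, and
\begin{align*}
R_n/\sigma_n\cd N(0,1),\qquad \sigma_n^2=\frac{2\,\tr(\R^2)}{n(n-1)p^2}.
\end{align*}
\end{thm}

No moment or inverse moment of the radius is assumed, and the solution of (\ref{hr}) is not assumed to be unique or consistent. Local alternatives are not considered here.

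In comparison with the original proof, Lemma 1 and Section 3.2 replace both the term-by-term remainder estimates and the martingale argument. The rest of the appendix concerns the estimator, and is the longer part. Lemma 2 takes the place of the consistency lemma that the original proof quotes. Lemma 3 settles a point that the original proof passes over. There, the second moment of a remainder is computed as if different pairs $(i,j)$ contributed uncorrelated terms. This is not automatic, because $\hat\D_{ij}$ depends on the signs of the other observations through the fitted center.

\section{Appendix}
\subsection{Notation and lemmas}
Equations (\ref{hr}) are equivariant under rescaling of the coordinates, so we take $\bms=\R$. Then $X_k=r_k\R^{1/2}G_k/(G_k^TG_k)^{1/2}$, where $G_k\sim N(0,\I_p)$ is independent of the radius $r_k>0$. Thus
\begin{align*}
X_k=\rho_kW_k,\qquad W_k=\R^{1/2}G_k\sim N(0,\R),\qquad\rho_k>0.
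\end{align*}
Given all the $\rho_k$ and all the pairs $\{W_k,-W_k\}$, the signs of the observations are independent and uniform. Write $\partial_gf=(f-f^g)/2$, where $f^g$ is $f$ with the $g$th sign reversed.

Products, powers and inequalities of vectors are coordinatewise. For vectors $f$ and $a>0$, put
\begin{align*}
\av f=p^{-1}\sum_l f_l,\qquad \|f\|=\av{f^2}^{1/2},\qquad \|f\|_a=\av{af^2}^{1/2}.
\end{align*}
Let $\kappa^2=\tr(\R^2)/p^2$. By (C2), (C3) and $n=O(p)$, we have $n^{-1}\lesssim\kappa\lesssim n^{-1/2}$. A scalar factor in $\D$ changes neither (\ref{hr}) nor $R_n$. We therefore describe $\D$ by the diagonal $a$ of $\D^{-1}$, normalized so that $\av a=1$, and call $a$ a \emph{solution} if it comes from a solution of (\ref{hr}).

Call an event \emph{overwhelming} if it fails with probability $O(n^{-A})$ for every $A$. Call a family of variables $\zeta\ge0$ \emph{tame} if $E\zeta^r=O(n)$ for every $r\ge1$, uniformly over the family. Tameness is preserved by sums, products, averages with fixed weights, and maxima over polynomially many indices. For each $\alpha>0$, the event $\zeta\le n^\alpha$ is overwhelming.

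Write $x\prec y$ if $|x|\le\zeta y$ on an overwhelming event, with $\zeta$ tame. For a vector $x$, this means that $|x_l|\le\zeta_ly$ for all $l$ on one such event, and it implies $\av{|x|},\|x\|\prec y$. When $x$ and $y$ depend on an index $k$, on coefficients, or on $a$, the event and the tame factors do not. For a scalar $x\ge0$, the bound $x\prec y+n^{-\alpha}x$ implies $x\prec y$.

We use hypercontractivity in the following form: a polynomial $f$ of degree at most four in Gaussian variables, or in independent uniform signs, satisfies $E|f|^r\le C_r(Ef^2)^{r/2}$ (Janson 1997, Chapter 5; O'Donnell 2014, Chapter 9). In particular $f\prec(Ef^2)^{1/2}$.

\begin{lem}
For $i<j$, let $\Delta_{ij}$ be a function of $n$ independent uniform signs that is odd in the $i$th sign and in the $j$th sign. Then
\begin{align*}
E\Big(\sum_{i<j}\Delta_{ij}\Big)^2\le3\sum_{i<j}\Big\{E\Delta_{ij}^2+\sum_{g<h;\ g,h\notin\{i,j\}}E(\partial_g\partial_h\Delta_{ij})^2\Big\}.
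\end{align*}
\end{lem}

\noindent\emph{Proof.} Expand $\Delta_{ij}=\sum_B\hat\Delta_{ij}(B)\prod_{k\in B}\omega_k$ in the signs $\omega_k$. Only sets $B\supseteq\{i,j\}$ occur. By Parseval's identity and the Cauchy--Schwarz inequality, the left side is at most $\sum_{i<j}\sum_B\binom{|B|}2\hat\Delta_{ij}(B)^2$. For integers $b\ge2$ we have $\binom b2\le3+3\binom{b-2}2$, the difference being $(b-3)(b-4)$. Finally, $\partial_g\partial_h$ retains exactly the sets that contain $g$ and $h$. \done

\medskip
The other two lemmas concern a sample of size $m=n-2$.

\begin{lem}
A solution exists on an overwhelming event, and every solution satisfies $a-1\prec n^{-1/2}$.
\end{lem}

\begin{lem}
Fix $g\ne h$. Choose any solution $a$ for the sample, and any solution $a'$ for each of the three samples obtained by reversing $X_g$, $X_h$ or both. Then $a'-a\prec n^{-1}$ and $\partial_g\partial_ha\prec n^{-9/8}$.
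\end{lem}

\subsection{Proof of Theorem 1}
Existence follows from Lemma 2 and a union bound. Fix $i<j$, and let $a$ describe $\hat\D_{ij}$. If a vector $b$ is independent of $(W_i,W_j)$, then
\begin{align*}
E(\av{bW_iW_j}^2\mid b)=p^{-2}\sum_{l,l'}b_lb_{l'}\R_{ll'}^2\le\kappa^2\sum_l\frac{(\R^2)_{ll}}{\tr(\R^2)}\,b_l^2.
\end{align*}
The last sum is an average with fixed weights. By conditional hypercontractivity, $b\prec y$ therefore implies $\av{bW_iW_j}\prec\kappa y$.

Now $H_{ij}=\kappa A_1(A_2A_3)^{-1/2}$, where
\begin{align*}
A_1=\av{aW_iW_j}/\kappa,\qquad A_2=\av{aW_i^2},\qquad A_3=\av{aW_j^2}
\end{align*}
are linear in $a$. Since $\|W_i\|^2$ has mean $1$ and variance $2\kappa^2$, Lemma 2 shows that $A_1-\av{W_iW_j}/\kappa$, $A_2-1$ and $A_3-1$ are $\prec n^{-1/2}$. In particular $A_1\prec1$. For $g,h\notin\{i,j\}$, Lemma 3 shows that reversing $X_g$, $X_h$ or both changes each $A_s$ by $\prec n^{-1}$, and that $\partial_g\partial_hA_s\prec n^{-9/8}$. The change in $H_{ij}/\kappa$ is linear in these changes up to an error $\prec n^{-2}$. Hence $\Delta_{ij}=H_{ij}-\av{W_iW_j}$ satisfies
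\begin{align*}
\Delta_{ij}\prec\kappa n^{-1/2},\qquad\partial_g\partial_h\Delta_{ij}\prec\kappa n^{-9/8},
\end{align*}
uniformly in the indices. The tame factors are at most $n^{1/16}$ on an overwhelming event. Its complement is negligible in second moments, because $E\Delta_{ij}^4=O(1)$ and $\kappa\gtrsim n^{-1}$.

As $a$ does not involve $X_i$ or $X_j$, the variable $\Delta_{ij}$ is odd in each of them. Lemma 1, applied conditionally, gives $E(\sum_{i<j}\Delta_{ij})^2=O(n^{15/8}\kappa^2)$. With $Y=n^{-1/2}\sum_iW_i\sim N(0,\R)$, we obtain
\begin{align*}
n(n-1)R_n&=n(\|Y\|^2-1)-\sum_i(\|W_i\|^2-1)+2\sum_{i<j}\Delta_{ij}\\
&=n(\|Y\|^2-1)+o_p(n\kappa),
\end{align*}
since the middle sum has variance $2n\kappa^2$. Finally, $p(\|Y\|^2-1)=\sum_l\mu_l(\chi_l^2-1)$, where the $\mu_l$ are the eigenvalues of $\R$ and the $\chi_l$ are independent standard normal variables. Condition (C1) is Lyapunov's fourth-moment condition for this sum, so $(\|Y\|^2-1)/(\sqrt2\kappa)\cd N(0,1)$. The theorem follows because $n(n-1)\sigma_n\sim\sqrt2n\kappa$. \done

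\subsection{Proof of Lemma 2}
Put $Z=m^{-1/2}\sum_kW_k$. Let $V_k$ stand for either $W_k$ or $W_k^2-1$. In both cases $E\av{V_jV_k}^2\le4\kappa^2$ for $j\ne k$. Second moments thus give $W_k,Z\prec1$ and
\begin{align}\label{basic}
\|W_k\|^2-1,\quad\|Z\|^2-1,\quad\av{ZW_k},\quad\av{V_jV_k}\ (j\ne k),\quad m^{-1}\sum_kW_k^2-1\ \prec\ n^{-1/2}.
\end{align}
For $\beta\in\mathbb R^m$ let $[\beta]=(\sum_k\beta_k^2)^{1/2}+n^{-1/4}\sum_k|\beta_k|$. For all $\beta$ and $f$,
\begin{align}\label{bessel}
\Big\|\sum_k\beta_kV_k\Big\|\prec[\beta],\qquad\sum_k|\beta_k\av{V_kf}|\prec[\beta]\,\|f\|,\qquad\sum_k\av{V_kf}^2\prec n^{1/2}\|f\|^2.
\end{align}
The first bound follows by expanding the square, and the other two follow from it by duality.

For any $a>0$ with $\av a=1$, let $\theta$ minimize $\sum_k\|X_k-\theta\|_a$. The observations are almost surely distinct and not collinear, so $\theta$ is unique and continuous in $a$. It is characterized by $\sum_ky_k=0$, where $y_k=(X_k-\theta)/\|X_k-\theta\|_a$ if $X_k\ne\theta$, and $\|y_k\|_a\le1$ otherwise. Put $d=m^{-1}\sum_ky_k^2$. Every solution satisfies $ad=1$. Conversely, $ad=1$ gives a solution if $\theta$ is not an observation. Write $\theta=te$ with $t\ge0$ and $\|e\|_a=1$.

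\medskip\noindent
\emph{Step 1: $d\ge2/K$ for an absolute constant $K$ and all $a$.}
Let $J$ index the $\lfloor m/4\rfloor$ largest $\rho_k$, and let $\rho_*=\min_{k\in J}\rho_k$. The following event is overwhelming: for every $l$, we have $\sum_kW_{kl}^2\le4m$, and each of $W_{kl}\ge0.1$ and $W_{kl}\le-0.1$ holds for at least $m/20$ indices in $J$. Indeed, $P(|W_{kl}|<0.1)<0.08$. So, for fixed $l$ and apart from an exponentially small probability, $|W_{kl}|\ge0.1$ for all but $m/10$ indices, and hence for at least $m/8$ indices in $J$. Their signs are conditionally uniform. Chernoff bounds and $\log p=o(n)$ give the claim.

On this event $\sum_k\|W_k\|_a^2\le4m$, and
\begin{align*}
0\ge\sum_k(\|X_k-\theta\|_a-\|X_k\|_a)\ge\sum_{k\notin J}(t-2\rho_*\|W_k\|_a)-|J|t\ge mt/2-4m\rho_*.
\end{align*}
So $t\le8\rho_*$. At most $m/100$ indices have $\|W_k\|_a>20$. For each $l$, there are therefore at least $m/25$ indices $k\in J$ with $|W_{kl}|\ge0.1$, $W_{kl}\theta_l\le0$ and $\|X_k-\theta\|_a\le28\rho_k$. Each of them has $|y_{kl}|\ge1/280$. This proves the bound, and shows that every solution has $a\le K/2$.

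\medskip\noindent
\emph{Step 2: the center, when $a\le K$.}
Define
\begin{align*}
(c_k,s_k)=\frac{(\rho_k,t)}{(\rho_k^2+t^2)^{1/2}},\qquad\Lambda=\sum_ks_k,\qquad q_k=\|W_k\|_a^2-1,\qquad\gamma_k=\av{aeW_k}.
\end{align*}
The vector $z_k=c_kW_k-s_ke$ is a positive multiple of $X_k-\theta$, and
\begin{align}\label{length}
\|z_k\|_a^2=1+c_k^2q_k-2c_ks_k\gamma_k.
\end{align}
Thus $y_k=z_k+\varepsilon_ky_k$, where $\varepsilon_k=1-\|z_k\|_a$ satisfies $|\varepsilon_k|\le|q_k|+2s_k|\gamma_k|$. Since $1-c_k\le s_k$ and $|\gamma_k|\le\|W_k\|_a\prec1$, both $\varepsilon_k$ and $\|y_k-W_k\|_a$ are $\prec s_k+|q_k|$. Also $q_k=\|W_k\|^2-1+\av{(W_k^2-1)(a-1)}$, so (\ref{basic}) and (\ref{bessel}) give
\begin{align*}
\Big(\sum_kq_k^2\Big)^{1/2}\prec L,\qquad\text{where } L=1+n^{1/4}\|a-1\|\lesssim n^{1/4}.
\end{align*}
The equation $\sum_ky_k=0$ can be written as
\begin{align*}
\Lambda e-\sqrt mZ=\sum_k(c_k-1+\varepsilon_k)W_k+\sum_k\varepsilon_k(y_k-W_k).
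\end{align*}
By (\ref{bessel}), the first sum has norm $\prec[s]+[q]$. The second has norm $\prec\sum_k(q_k^2+s_k|q_k|+s_k|\gamma_k|)\prec L^2+\sqrt\Lambda L+[s]$. As $[s]\le\sqrt\Lambda+n^{-1/4}\Lambda$ and $[q]\prec n^{1/4}L$, we get
\begin{align*}
\|\Lambda e-\sqrt mZ\|_a\prec(\sqrt\Lambda+n^{1/4})L+n^{-1/4}\Lambda.
\end{align*}
In particular $\Lambda\prec\sqrt n+n^{1/4}\sqrt\Lambda+n^{-1/4}\Lambda$. Hence
\begin{align}\label{center}
\Lambda\prec\sqrt n,\qquad\|\Lambda e-\sqrt mZ\|_a\prec n^{1/4}L.
\end{align}
If $a$ is a solution, then $a-1=a(1-d)$, and therefore
\begin{align*}
\|a-1\|^2\le K\av{a|1-d|}\prec n^{-1/2}+m^{-1}\sum_k\|y_k-W_k\|_a\|y_k+W_k\|_a\prec n^{-1/2}L.
\end{align*}
This says that $(L-1)^2\prec L$. So $L\prec1$ for all solutions.

\medskip\noindent
\emph{Step 3: coordinatewise bounds.}
Let $a$ be a solution or a member of
\begin{align*}
\mathcal A=\{a:\ 0<a\le K,\ \av a=1,\ \|a-1\|\le n^{-1/4}\}.
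\end{align*}
In either case $L\prec1$. By (\ref{basic}) and the Cauchy--Schwarz inequality, $q_k$, $\|Z\|_a^2-1$ and $\av{aZW_k}$ are $\prec n^{-1/4}$. Then (\ref{center}) gives $\Lambda-\sqrt m\prec n^{1/4}$ and $\gamma_k\prec n^{-1/4}$. On an overwhelming event, it follows that $t>0$ and, by (\ref{length}), that every $u_k=1/\|z_k\|_a$ lies in $[1/2,2]$. In particular, $\theta$ is not an observation.

Put $v_k=u_kc_k$, $w_k=u_ks_k$ and $\lambda=\sum_kw_k\asymp\sqrt n$. Then
\begin{align*}
y_k=v_kW_k-w_ke,\qquad\lambda e=\sqrt mZ+\sum_k(v_k-1)W_k,
\end{align*}
and $\sum_k|v_k-1|\prec\sum_k(s_k+|q_k|)\prec\sqrt n$. With (\ref{basic}), the second identity gives $e\prec1$ and $\av{eW_k}\prec n^{-1/2}$. The first then gives $d-1\prec n^{-1/2}$, and so $d^{-1}-1\prec n^{-1/2}$ by Step 1. For a solution $a=d^{-1}$, we conclude that
\begin{align}\label{summary}
e\prec1,\qquad\Lambda\asymp\lambda\asymp\sqrt n,\qquad a-1,\ q_k,\ \gamma_k,\ u_k-1\ \prec\ n^{-1/2}.
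\end{align}

\medskip\noindent
\emph{Step 4: existence.}
By Steps 1 and 3, on an overwhelming event the map $a\mapsto d^{-1}/\av{d^{-1}}$ is continuous and sends $\mathcal A$ into itself. For the given sample, $d$ is bounded above on $\mathcal A$. So the image lies in a compact convex set $\{a\in\mathcal A:a\ge a_0\}$ with $a_0>0$, and Brouwer's theorem gives a fixed point. There $ad$ is a constant vector, and $\av{ad}=m^{-1}\sum_k\|y_k\|_a^2=1$. Hence $ad=1$. \done

\subsection{Proof of Lemma 3}
Primes refer to one of the three reversed samples, and $\delta f=f'-f$. That sample has the same law and the same $\rho_k$ as the original, so (\ref{summary}) holds for both. For a solution, $a=d^{-1}$ and
\begin{align}\label{quad}
\lambda e=\sum_kv_kW_k,\qquad md=\sum_kv_k^2W_k^2-2e\sum_kv_kw_kW_k+e^2\sum_kw_k^2.
\end{align}
If the coefficients $v_k,w_k,\lambda$ are frozen, $d$ is a quadratic polynomial in the signs. We show that freezing them costs little. Put
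\begin{align*}
\Gamma=\sum_k|\delta u_k|,\qquad\Psi=\sum_k|\delta s_k|,\qquad M=1+n\|\delta a\|+\sqrt n\|\delta e\|+\Psi.
\end{align*}
Since $(\delta c_k)^2\le|\delta(c_k^2)|=(s_k+s_k')|\delta s_k|$, the Cauchy--Schwarz inequality gives
\begin{align}\label{dc}
\sum_k|\delta c_k|\prec n^{1/4}\sqrt\Psi\le n^{1/4}M.
\end{align}

\medskip\noindent
\emph{Step 1: $\Gamma+\Psi\prec n^{-1/4}M$.}
By (\ref{length}) and (\ref{summary}),
\begin{align*}
\delta u_k\prec|\delta q_k|+s_k|\delta\gamma_k|+n^{-1/2}(|\delta c_k|+|\delta s_k|).
\end{align*}
Here $\delta q_k=\av{(W_k^2-1)\delta a}$. For $k\ne g,h$ we have $\delta\gamma_k=\av{W_ka\,\delta e}+\av{W_ke'\delta a}$, while $\delta\gamma_g,\delta\gamma_h\prec n^{-1/2}$. Summing with (\ref{bessel}) and (\ref{dc}), we find
\begin{align*}
\Gamma\prec n^{3/4}\|\delta a\|+n^{1/4}\|\delta e\|+n^{-1/4}M\prec n^{-1/4}M.
\end{align*}
Next let $S=\lambda e$. Then $\lambda^2=\av{aS^2}$, so
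\begin{align*}
\delta(\lambda^2)=\av{S'^2\delta a}+\av{a(S+S')\delta S}.
\end{align*}
By (\ref{quad}) and (\ref{dc}), $\delta S=\sum_k\beta_kW_k$ with $\sum_k|\beta_k|\prec1+\Gamma+\sum_k|\delta c_k|\prec n^{1/4}M$. By (\ref{summary}), $\av{a(S+S')W_k}\prec1$. Thus $\delta(\lambda^2)\prec n^{1/4}M$ and $\delta\lambda\prec n^{-1/4}M$. But $\delta\lambda=\sum_ku_k'\delta s_k+\sum_ks_k\delta u_k$, and every $\delta s_k$ has the sign of $t'-t$. Therefore $\Psi\le2(|\delta\lambda|+\Gamma)\prec n^{-1/4}M$.

\medskip\noindent
\emph{Step 2: the coefficients.}
With $\eta=\Gamma+\Psi+\sqrt\Psi+n^{-1/2}$, we claim that
\begin{align}\label{coef}
\sum_k|\delta(v_k^2)|,\quad\sum_k|\delta w_k|,\quad\sum_k\delta v_k\,W_k',\quad\sum_k\delta(v_kw_k)W_k'\ \prec\ \eta.
\end{align}
The first two bounds hold because $v_k^2=u_k^2(1-s_k^2)$ and $w_k=u_ks_k$. For the other two, omit the index $k$ and write
\begin{align*}
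\delta v-\delta c&=c'\delta u+(u-1)\delta c,\\
\delta(vw)-\delta c&=c's'\delta(u^2)+(u^2-1)\delta(cs)+c'\delta s-(1-s)\delta c.
\end{align*}
We have $(1-s)|\delta c|\le c|\delta c|\le|\delta(c^2)|\le2|\delta s|$. By (\ref{summary}) and (\ref{dc}), the absolute values of either line sum over $k$ to $\prec\eta$. It remains to show that $\sum_k\delta c_k\,W_k'\prec\eta$.

There are at most $n^2$ sets $I$ of indices that are consecutive in the ordering of the $\rho_k$, and they do not depend on the signs. Hypercontractivity for signs gives $\sum_{k\in I}W_k'\prec|I|^{1/2}$ for all of them at once. For the probability measure $\nu(d\xi)=(1+\xi^2)^{-3/2}d\xi$ on $(0,\infty)$,
\begin{align*}
c_k=\int_0^{\rho_k/t}\nu(d\xi),\qquad s_k=\int_{\rho_k/t}^\infty\xi\,\nu(d\xi).
\end{align*}
Let $I_\xi$ be the set of $k$ with $\rho_k$ between $t\xi$ and $t'\xi$. Then $\Psi=\int|I_\xi|\,\xi\,d\nu$, and
\begin{align*}
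\sum_k\delta c_k\,W_k'=\pm\int\sum_{k\in I_\xi}W_k'\,d\nu\prec\int|I_\xi|^{1/2}d\nu\le\Big\{\int|I_\xi|(\xi+n^{-2})\,d\nu\int\frac{d\nu}{\xi+n^{-2}}\Big\}^{1/2}.
\end{align*}
The right side is $\lesssim\{(\Psi+n^{-1})\log n\}^{1/2}\prec\eta$. This proves (\ref{coef}).

\medskip\noindent
\emph{Step 3: freezing.}
Define $\tilde e$ and $\tilde d$ by (\ref{quad}), with $W_k'$ in place of $W_k$ but with the unprimed coefficients. At most two of the $W_k$ change, and $\sum_kw_k=\lambda\asymp\sqrt n$. So $\tilde e-e\prec n^{-1/2}$ and $\tilde d-d\prec n^{-1}$. By (\ref{coef}),
\begin{align*}
\lambda(e'-\tilde e)={}&\sum_k\delta v_k\,W_k'-e'\sum_k\delta w_k\prec\eta,\\
m(d'-\tilde d)={}&\sum_k\delta(v_k^2)W_k^2-2e'\sum_k\delta(v_kw_k)W_k'+e'^2\sum_k\delta(w_k^2)\\
&+(e'-\tilde e)\Big\{(e'+\tilde e)\sum_kw_k^2-2\sum_kv_kw_kW_k'\Big\}\prec\eta.
\end{align*}
Since $\delta a=-aa'\delta d$, the vectors $\sqrt n\,\delta e$, $n\,\delta d$ and $n\,\delta a$ are all $\prec1+\eta$. With Step 1, this gives $M\prec1+\eta\prec1+n^{-1/4}M$. Hence $M\prec1$ and $\eta\prec n^{-1/8}$, so that
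\begin{align*}
\delta a,\ \delta d\prec n^{-1},\qquad d'-\tilde d\prec n^{-9/8}.
\end{align*}
The mixed difference of the frozen polynomial can be read off from (\ref{quad}):
\begin{align*}
\partial_g\partial_h\tilde d=\frac2m\,v_gv_hW_gW_h\Big(\lambda^{-2}\sum_kw_k^2-\frac{w_g+w_h}{\lambda}\Big)\prec n^{-3/2}.
\end{align*}
Thus $\partial_g\partial_hd\prec n^{-9/8}$. Finally, $\delta a=-a^2\delta d+a^2a'(\delta d)^2$ for each of the three reversed samples, and so $\partial_g\partial_ha\prec n^{-9/8}$. \done

\begin{thebibliography}{99}

\bibitem{bs} \textsc{Bai, Z. and Saranadasa, H.} (1996), Effect of High Dimension: By an Example of a Two Sample Problem, {\it Statistica Sinica}, {\bf 6}, 311--329.

\bibitem{cq} \textsc{Chen, S. X. and Qin, Y.-L.} (2010), A Two-Sample Test for High-Dimensional Data with Applications to Gene-Set Testing, {\it The Annals of Statistics}, {\bf 38}, 808--835.

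\bibitem{es} \textsc{Efron, B. and Stein, C.} (1981), The Jackknife Estimate of Variance, {\it The Annals of Statistics}, {\bf 9}, 586--596.

\bibitem{eky} \textsc{Erd\H{o}s, L., Knowles, A. and Yau, H.-T.} (2013), Averaging Fluctuations in Resolvents of Random Band Matrices, {\it Annales Henri Poincar\'e}, {\bf 14}, 1837--1926.

\bibitem{f} \textsc{Feng, L.} (2026), High-Dimensional Data Analysis for Elliptically Symmetric Distributions, arXiv:2604.13944.

\bibitem{fs} \textsc{Feng, L. and Sun, F.} (2015), Spatial-Sign based High-Dimensional Location Test, arXiv:1506.08312. Journal version: {\it Electronic Journal of Statistics}, {\bf 10} (2016), 2420--2434. Our comments refer to the 2015 version.

\bibitem{fw} \textsc{Feng, L. and Wang, H.} (2026), High-Dimensional Two-Sample Test for Elliptical Symmetry Distribution, arXiv:2605.03265.

\bibitem{fzw} \textsc{Feng, L., Zou, C. and Wang, Z.} (2016), Multivariate-Sign-Based High-Dimensional Tests for the Two-Sample Location Problem, {\it Journal of the American Statistical Association}, {\bf 111}, 721--735.

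\bibitem{hrr} \textsc{Hettmansperger, T. P. and Randles, R. H.} (2002), A Practical Affine Equivariant Multivariate Median, {\it Biometrika}, {\bf 89}, 851--860.

\bibitem{j} \textsc{Janson, S.} (1997), {\it Gaussian Hilbert Spaces}, Cambridge: Cambridge University Press.

\bibitem{l} \textsc{Lei, J.} (2025), A Modern Theory of Cross-Validation through the Lens of Stability, arXiv:2505.23592.

\bibitem{lfzw} \textsc{Liu, J., Feng, L., Zhao, P. and Wang, Z.} (2024), Spatial-Sign based Maxsum Test for High Dimensional Location Parameters, arXiv:2402.01381.

\bibitem{od} \textsc{O'Donnell, R.} (2014), {\it Analysis of Boolean Functions}, Cambridge: Cambridge University Press.

\bibitem{pa} \textsc{Park, J. and Ayyala, D. N.} (2013), A Test for the Mean Vector in Large Dimension and Small Samples, {\it Journal of Statistical Planning and Inference}, {\bf 143}, 929--943.

\bibitem{pr} \textsc{Privault, N.} (2008), Stochastic Analysis of Bernoulli Processes, {\it Probability Surveys}, {\bf 5}, 435--483.

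\bibitem{t} \textsc{Tyler, D. E.} (1987), Statistical Analysis for the Angular Central Gaussian Distribution on the Sphere, {\it Biometrika}, {\bf 74}, 579--589.

\bibitem{wpl} \textsc{Wang, L., Peng, B. and Li, R.} (2015), A High-Dimensional Nonparametric Multivariate Test for Mean Vector, {\it Journal of the American Statistical Association}, {\bf 110}, 1658--1669.

\bibitem{zf} \textsc{Zhao, P. and Feng, L.} (2026), Note on High Dimensional Spatial-Sign Test for One Sample Problem, arXiv:2601.08736.

\end{thebibliography}
\end{document}
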